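# Blind Hyperspectral and Multispectral Image Fusion beyond Stationarity: Strict Local Minimizers with Small Backward Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Ng, and Cui model blind image fusion as a nonconvex problem with a transformed tubal nuclear norm (TTNN), a nonnegativity constraint, and simplex constraints. Their algorithm reaches an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-4})$ iterations. Such a point is an exact KKT point of an $\epsilon$-perturbed model, and it may be a saddle. We give a deterministic algorithm that returns an exact *strict local minimizer* of an $\epsilon$-perturbed model in $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ iterations, with explicit quadratic growth on an explicit neighborhood. For the Moreau smoothed model, $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ iterations suffice. The results hold for every instance of the model, without genericity, strict complementarity, or nondegeneracy. The main tool is a small concave matrix entropy term, whose curvature matches that of the low-rank geometry at every scale of the singular values.

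## 1. Introduction.

Blind fusion reconstructs a high-resolution hyperspectral image from a hyperspectral and a multispectral observation when the blur and the spectral response are unknown. Gao, Ng, and Cui [11] estimate the image and these operators jointly, using a partially linearized ADMM with Moreau envelope smoothing. They show convergence to a stationary point of the smoothed problem. They also bound the number of iterations needed for $\epsilon$-stationarity by $\mathcal O(\epsilon^{-2})$ for the smoothed problem and by $\mathcal O(\epsilon^{-4})$ for the original one [11, Theorems 5.13, 5.15, 5.16].

Their criterion is a backward error. A point is $\epsilon$-stationary exactly when it is a KKT point after the objective is tilted by a linear term and the constraint is shifted, with a perturbation of norm at most $\epsilon$. Because the image multiplies the unknown operators, the model has saddle points, and this criterion accepts them.

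We ask whether "KKT point" can be replaced by "strict local minimizer" with the same perturbations. Allowing a perturbation is natural: without one, it is NP-hard even to approximate a local minimizer of a quadratic function over a polytope [1].

**1.1. Contributions.** We answer this question affirmatively.

(i) *The original problem.* We compute a strict local minimizer of an $\epsilon$-perturbed model in $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ iterations (Theorem 5.6). The output is in particular $\epsilon$-stationary. It is optimal over all images and all nearby degradation operators (Corollary 5.7).

(ii) *The smoothed problem.* We obtain strict local minimality in $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ iterations (Theorem 5.5). This is the exponent that [11] obtains for stationarity alone.

(iii) *A treatment of nonpolyhedral nonsmoothness.* The curvature of the TTNN blows up as singular values approach zero, and its rank strata need not meet the faces of the orthant transversally. Our bounds depend on neither spectral gaps nor transversality angles.

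**1.2. Related work.** Table 1.1 lists the closest results. For first-order stationarity, variable smoothing [2] and the ADMM of Yuan [19] attain $\mathcal O(\epsilon^{-3})$. Writing the norm as a maximum over its dual ball gives a nonconvex-concave problem. For that class Kong and Monteiro [14] obtain $\mathcal O(\epsilon^{-5/2})$, and Zhang, Xu, and So [20] prove a matching lower bound for projected zero-respecting first-order methods. Whole-sequence convergence of variable smoothing is studied by Tao [17] and by Xu, Li, and Pong [18].

Beyond first order, proximal methods avoid the saddle points of generic weakly convex semialgebraic problems asymptotically [7]. Davis, Díaz, and Drusvyatskiy [8] give rates in terms of local smoothness constants of the Moreau envelope. These constants exist for almost every tilt but are not bounded a priori. Barrier methods [9, 12, 13] find approximate second-order stationary points of conic problems. All these finite-time guarantees permit some negative curvature, so they do not yield local minimizers.

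**Table 1.1.** *Related guarantees, each under the hypotheses of its source.*

| Method | Output | Iterations |
|---|---|---|
| Partially linearized ADMM [11] | $\epsilon$-stationary point | $\mathcal O(\epsilon^{-4})$ |
| Variable smoothing [2, 19] | $\epsilon$-stationary point | $\mathcal O(\epsilon^{-3})$ |
| Accelerated smoothing [14] | $\epsilon$-stationary point | $\mathcal O(\epsilon^{-5/2})$ |
| Perturbed proximal methods [8] | approximate second-order point | depends on local constants |
| Barrier methods [9, 12, 13] | approximate second-order point | polynomial in $1/\epsilon$ |
| Algorithm 4.1 | strict local minimizer of an $\epsilon$-perturbed model | $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ |

We do not improve the exponent $5/2$ for stationarity alone. Our constants are polynomial in the dimension, and an iteration may include an eigenvalue computation (Section 4.3).

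Several ingredients are borrowed. Subtracting a small convex function and reading its gradient as a tilt is a maximum-principle device, related to Jensen's lemma [6, Lemma A.3]. The semidefinite form of the nuclear norm is from [10], factorized curves are from [3], and the curvature term in our test is that of [16]. The use of third-order smoothness to lengthen negative curvature steps appears in [4]. Lemma 2.2 adapts the usual proof of Klein's inequality [5].

**1.3. Organization.** Section 2 collects matrix facts. Section 3 states the model and the solution concept. Sections 4 and 5 give the algorithm and its analysis. Section 6 works out an example, and Section 7 concludes.

## 2. Preliminaries.

All spaces are real Euclidean spaces, and complex matrices carry the inner product $\operatorname{Re}\operatorname{tr}(A^HB)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

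Fix a unitary $K\times K$ matrix $\Phi$. Let $\mathbb F=\mathbb R$ if $\Phi$ is real and $\mathbb F=\mathbb C$ otherwise. Put $\mathbb X=\mathbb F^{I\times J\times K}$ and $m=IJK$. For $x\in\mathbb X$, let $\hat x^{(k)}$ be the frontal slices obtained after applying $\Phi$ along the third mode. For $\lambda_2>0$, put
$$\psi(x)=\lambda_2\|x\|_{\rm TTNN}=\lambda_2\sum_{k=1}^K\|\hat x^{(k)}\|_*.$$

Let $\mathbb H$ be the space of block diagonal Hermitian matrices over $\mathbb F$ with $K$ blocks of order $I+J$. Define $\mathcal Dx,\Omega\in\mathbb H$ to have the $k$th blocks
$$\begin{pmatrix}0&\hat x^{(k)}\\ (\hat x^{(k)})^H&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}\mathrm{Id}&0\\0&-\mathrm{Id}\end{pmatrix},$$
respectively. Let $\mathcal A:\mathbb H\to\mathbb X$ be the adjoint of $\mathcal D$. Direct computation gives
$$\|\mathcal Dx\|=\sqrt2\|x\|,\qquad \|\mathcal AW\|\le\sqrt2\|W\|,\qquad \mathcal D\mathcal AW=W-\Omega W\Omega.\tag{2.1}$$
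Let $Z(x)$ be the positive part of $\mathcal Dx$. Its nonzero eigenvalues are the nonzero singular values of the slices $\hat x^{(k)}$. Hence $\operatorname{rank}Z(x)\le m$, $\|Z(x)\|=\|x\|$, and $\operatorname{tr}Z(x)=\|x\|_{\rm TTNN}$.

**Lemma 2.1 (Semidefinite form of the TTNN).** *Let $x,x',G\in\mathbb X$, and let $W\in\mathbb H$ be positive semidefinite.*

(i) *$\mathcal AZ(x)=x$ and $\|Z(x)-Z(x')\|\le\sqrt2\|x-x'\|$. If $\operatorname{range}W\subseteq\operatorname{range}Z(x)$, then $Z(\mathcal AW)=W$.*

(ii) *Each ordered eigenvalue of $Z(\mathcal AW)$ is at most the corresponding eigenvalue of $W$. In particular, $\|\mathcal AW\|\le\operatorname{tr}W$.*

(iii) *With $\Lambda=\lambda_2\mathrm{Id}-\mathcal DG$, we have $\psi(x)-\langle G,x\rangle=\langle\Lambda,Z(x)\rangle$. Moreover, $G\in\partial\psi(x)$ if and only if $\Lambda\succeq0$ and $\Lambda Z(x)=0$. In that case $\Lambda\preceq2\lambda_2\mathrm{Id}$ and $\|G\|\le\lambda_2\sqrt m$.*

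*Proof.* (i) Since $\Omega(\mathcal Dx)\Omega=-\mathcal Dx$, we have $\mathcal Dx=Z(x)-\Omega Z(x)\Omega$, and these two terms have orthogonal ranges. By (2.1), $\mathcal AZ(x)=x$. The positive part is the projection onto a convex cone, which gives the Lipschitz bound. Under the range condition, $W$ and $\Omega W\Omega$ have orthogonal ranges, so $W$ is the positive part of $\mathcal D\mathcal AW$.

(ii) Apply Weyl's monotonicity theorem to $\mathcal D\mathcal AW\preceq W$.

(iii) The identity follows from (i). Since $\psi$ is a norm, $G\in\partial\psi(x)$ means that $\max_k\|\hat G^{(k)}\|_2\le\lambda_2$ and $\langle G,x\rangle=\psi(x)$. These conditions say that $\Lambda\succeq0$ and $\langle\Lambda,Z(x)\rangle=0$, and the first implies both bounds. ∎

For $\theta>0$, define the entropy
$$e(t)=(|t|+\theta)\log(1+|t|/\theta)-|t|.$$
It satisfies $e(0)=e'(0)=0$ and $e''(t)=1/(|t|+\theta)$. For $W,W'\in\mathbb H$, put
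$$\mathsf B(W',W)=\operatorname{tr}e(W')-\operatorname{tr}e(W)-\langle e'(W),W'-W\rangle.$$

**Lemma 2.2 (Curvature of the matrix entropy).** *The function $\operatorname{tr}e(\cdot)$ is convex, and its gradient $e'(\cdot)$ is $1/\theta$-Lipschitz. If $W,W'\succeq0$, then for every $Y\in\mathbb H$,*
$$\mathsf B(W',W)\ge\langle Y,W'-W\rangle-\tfrac12\langle Y^2,W+W'+\theta\,\mathrm{Id}\rangle.\tag{2.2}$$

*Proof.* Let $(a_i,f_i)$ and $(b_j,f'_j)$ be orthonormal eigensystems of $W$ and $W'$, and put $c_{ij}=f_i^Hf_j'$. In this pair of bases, $W'-W$ has entries $(b_j-a_i)c_{ij}$, and $e'(W')-e'(W)$ has entries $(e'(b_j)-e'(a_i))c_{ij}$. This gives the Lipschitz bound. Also,
$$\mathsf B(W',W)=\sum_{i,j}|c_{ij}|^2\big[e(b_j)-e(a_i)-e'(a_i)(b_j-a_i)\big].$$
Thus $0\le\mathsf B\le\|W'-W\|^2/(2\theta)$, which proves convexity and identifies the gradient.

If $a_i,b_j\ge0$, the bracket is at least $(b_j-a_i)^2/(2(a_i+b_j+\theta))$. With $Y_{ij}=f_i^HYf'_j$, Young's inequality bounds each summand below by
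$$\operatorname{Re}\big(\overline{Y_{ij}}(b_j-a_i)c_{ij}\big)-\tfrac12(a_i+b_j+\theta)|Y_{ij}|^2.$$
Summation gives (2.2). ∎

## 3. The fusion model and its approximate solutions.

**3.1. The model.** Let $x$ be the image. Let $y\in\mathbb R^n$ collect the blur kernels and spectral response vectors, so that $y$ lies in a product $\mathcal B$ of unit simplices. The loss in [11, (3.10)] is
$$L(x,y)=\tfrac12\|\mathcal H-x\times_1P_1(y)\times_2P_2(y)\|^2+\tfrac{\lambda_1}2\|\mathcal M-x\times_3P_3(y)\|^2,\tag{3.1}$$
where $\mathcal H,\mathcal M$ are the observations and each $P_i$ is linear in $y$. We need only the following property, which the polynomial (3.1) always has.

*Assumption* 3.1. $L$ is of class $C^4$ and is nonnegative on $\mathbb X\times\mathcal B$.

Write $z=(s,y)$, $u=(x,z)$, and $\mathcal P=\mathbb R_+^{I\times J\times K}\times\mathcal B$. With $\mathcal I_{\mathcal P}$ the indicator function of $\mathcal P$, put
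$$R(u)=\psi(x)+\mathcal I_{\mathcal P}(z),\qquad F(u)=L(x,y)+R(u).$$
The fusion model is the case $(v,w)=0$ of
$$\min_u\ F(u)-\langle v,u\rangle\quad\text{s.t.}\quad x-s=w.\tag{3.2}$$
We call $v$ the tilt and $w$ the shift.

**3.2. Backward error.** In [11, Definition 5.1], $u$ is $\epsilon$-stationary if, for some multiplier, the Lagrangian has a subgradient $(v,w)$ with $\|(v,w)\|\le\epsilon$. Here $w=x-s$ is the derivative with respect to the multiplier. Equivalently, $u$ is a KKT point of (3.2) for such a pair $(v,w)$.

**Definition 3.2.** *A point $u$ is an $\epsilon$-local minimizer if it is a strict local minimizer of (3.2) for some $(v,w)$ with $\|(v,w)\|\le\epsilon$.*

**3.3. The smoothed model.** For $\mu\in(0,1]$, put
$$h(u)=L(x,y)+\frac1{2\mu}\|x-s\|^2,\qquad F_\mu=h+R.$$
Minimizing $F_\mu$ over $s$ replaces the indicator of the orthant by its Moreau envelope. Thus $\min F_\mu$ is the smoothed problem [11, (5.3)], with the inner variable of the envelope kept explicit.

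## 4. Algorithm.

**4.1. A proximal method with a concave entropy term.** The algorithm decreases the merit function
$$\Theta=F_\mu-\eta p,\qquad p(u)=\operatorname{tr}e(Z(x))+\sum_je(z_j).$$
The parameters $\eta,\theta,\ell,\tau,\gamma$ are fixed in Section 4.2. Since $\operatorname{tr}e(Z(x))=\frac12\operatorname{tr}e(\mathcal Dx)$, Lemma 2.2 and (2.1) show that $p$ is convex, with the $1/\theta$-Lipschitz gradient
$$\nabla p(u)=\big(\mathcal Ae'(Z(x)),\,e'(z)\big).$$

**Proximal step.** Given $u^t$, compute
$$\begin{aligned}u&=\operatorname{prox}_{R/\ell}\big(u^t-\ell^{-1}(\nabla h(u^t)-\eta\nabla p(u^t))\big),\\ \xi=(G,\xi_z)&=\ell(u^t-u)-\nabla h(u^t)+\eta\nabla p(u^t)\in\partial R(u).\end{aligned}\tag{4.1}$$

**Curvature step.** At $u=(x,z)$, let $Z=Z(x)$, and let $\Pi$ be its spectral projector for the eigenvalues that are at least $\theta$. Put
$$\Pi^\perp=\mathrm{Id}-\Pi,\qquad\bar Z=\Pi Z,\qquad\mathcal J=\{j:z_j\ge\theta\},\qquad\Lambda=\lambda_2\mathrm{Id}-\mathcal DG.$$
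Let $\mathcal T$ be the linear space of pairs $\zeta=(\Xi,d_z)$ such that $\Xi\in\mathbb H$, $\Pi^\perp\Xi\Pi^\perp=0$, and $d_z$ is supported on $\mathcal J$ with zero sum on each simplex block. For $\zeta\in\mathcal T$, define
$$D=\Xi\bar Z+\bar Z\Xi,\qquad E=\Xi\bar Z\Xi\succeq0,\qquad d=(\mathcal AD,d_z),$$
$$\|\zeta\|_u^2=\operatorname{tr}E+\sum_{j\in\mathcal J}\frac{(d_z)_j^2}{4z_j},\qquad Q(\zeta)=\tfrac12\nabla^2h(u)[d,d]+\langle\Lambda,E\rangle.$$
If $\|\zeta\|_u=1$ and $Q(\zeta)<\eta/16$, the two trial points are
$$u^\pm=u\pm\tau d+\tau^2(\mathcal AE,0).\tag{4.2}$$

**Rounding.** Put $\bar x=\mathcal A\bar Z$. Obtain $\bar z$ from $z$ by setting the entries outside $\mathcal J$ to zero and, in each simplex block, adding the removed mass to one entry in $\mathcal J$. Define
$$\bar u=(\bar x,\bar z),\quad\bar G=\Big(1-\frac\gamma{\lambda_2}\Big)G+\gamma\mathcal A\Pi,\quad\bar\xi_z=\xi_z-\gamma\mathbf 1_{\mathcal J^c},\quad v=\nabla h(\bar u)+(\bar G,\bar\xi_z).\tag{4.3}$$

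**Algorithm 4.1.** For $t=0,1,\dots$:

1. Compute $u$ and $\xi$ by (4.1).
2. If $\|u-u^t\|>\theta/48$, set $u^{t+1}=u$.
3. Otherwise, if some $\zeta\in\mathcal T$ has $\|\zeta\|_u=1$ and $Q(\zeta)<\eta/16$, let $u^{t+1}$ be the point in (4.2) with the smaller value of $\Theta$.
4. Otherwise, stop and return $\bar u$ and $v$ from (4.3), together with $w=\bar x-\bar s$.

**4.2. Initialization.** Take any $u^0$ with $x^0=s^0\ge0$ and $y^0\in\mathcal B$. Put
$$\Delta=F(u^0)+1,\qquad\rho=3\big(2\Delta/\lambda_2+\sqrt{2\Delta}+\sqrt n\big)\ge3,\qquad\kappa=2\sqrt{m+n^2}.$$
Let $M\ge1$ bound the operator norms of the derivatives of $L$ of orders one to four on the ball $\|u\|\le\rho$. None of these constants depends on $\mu$ or $\epsilon$. For $0<\epsilon\le\epsilon_0:=\min\{\lambda_2,1/\rho\}$, set
$$\ell=\frac2\mu+256M\kappa\rho^2,\quad\chi=2\log\frac{\rho\ell\kappa}\epsilon,\quad\eta=\frac\epsilon{\kappa\chi},\quad\theta=\frac\eta\ell,\quad\tau=\frac{\sqrt\theta}4,\quad\gamma=\frac\eta{128}.\tag{4.4}$$
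Then $\kappa^2\theta\le1/256$. In particular $n\theta<1$, so every simplex block meets $\mathcal J$ and the rounding is well defined.

**4.3. Complexity analysis.** As in [11], singular value decompositions are treated as exact operations. The proximal step needs a gradient of $L$, a constant number of transformed t-SVDs, and projections onto the orthant and the simplices. The test in step 3 is a symmetric eigenvalue problem of order at most $K(I+J)^2+m+n$. Each iteration therefore has polynomial cost in the dimension, independently of $\epsilon$. Remark 5.8 gives a matrix-free version.

## 5. Convergence.

Throughout this section, Assumption 3.1 holds and the parameters satisfy (4.4).

**5.1. Boundedness and the proximal step.** On the ball $\|u\|\le\rho$, the gradient of $h$ is $\ell$-Lipschitz and its Hessian is $M$-Lipschitz.

Put $A=\rho\ell\kappa/\epsilon\ge100$. Then $\log(1+\rho/\theta)=\log(1+2A\log A)\le\chi-2$. Lemma 2.1(i) gives $\|\mathcal Ae'(Z(x))\|=\|e'(Z(x))\|$, and $2m+n\le\kappa^2$. Hence, on this ball,
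$$\eta\|\nabla p\|\le\eta\kappa(\chi-2)\le\epsilon,\qquad0\le\eta p\le\epsilon\rho\le1.\tag{5.1}$$

Call $u$ *admissible* if $\|u\|\le\rho$ and $\Theta(u)\le\Delta-1$.

**Lemma 5.1.** *The point $u^0$ is admissible. Every admissible point satisfies $\|u\|\le\rho/3$ and $\Theta(u)\ge-1$. If $u^t$ is admissible, then so is the point $u$ in (4.1), and*
$$\Theta(u)\le\Theta(u^t)-\tfrac\ell2\|u-u^t\|^2.$$
*Moreover, the residual $r=\nabla h(u)-\eta\nabla p(u)+\xi$ satisfies $\|r\|\le3\ell\|u-u^t\|$.*

*Proof.* If $F_\mu(u)\le\Delta$, then $\|x\|\le\Delta/\lambda_2$, $\|x-s\|\le\sqrt{2\Delta}$, and $\|y\|\le\sqrt n$. Thus $\|u\|\le\rho/3$. Together with (5.1), this proves the first two claims.

A gradient step of size $1/\ell$ on the quadratic penalty does not increase the norm. The proximal map is nonexpansive, and $\operatorname{prox}_{R/\ell}(0)$ is the point of least norm in $\operatorname{dom}R$. Therefore
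$$\|u\|\le2\|u^t\|+(M+1)/\ell\le\rho.$$
The decrease follows by adding three inequalities: the $\ell$-strong convexity inequality for the proximal subproblem, the descent inequality for $h$, and the gradient inequality for the convex function $p$. Hence $u$ is admissible. Finally, $\|r\|\le(\ell+\eta/\theta+\ell)\|u-u^t\|$, and $\eta/\theta=\ell$. ∎

Consequently $\|r\|\le\eta/16$ whenever step 3 or step 4 is reached.

**5.2. Decrease along the curvature step.** For $\zeta\in\mathcal T$, we have $\operatorname{tr}E\ge\theta\|\Xi\Pi\|^2$ and $\|\Xi\Pi^\perp\|=\|\Pi^\perp\Xi\Pi\|\le\|\Xi\Pi\|$. Hence
$$\theta\|\Xi\Pi^\perp\|^2\le\operatorname{tr}E,\qquad\theta\|\Xi\|^2\le2\operatorname{tr}E.\tag{5.2}$$
In particular, $\|\cdot\|_u$ is a norm on $\mathcal T$. At an admissible point, $\|D\|^2\le4(\rho/3)\operatorname{tr}E$ and $z_j\le\rho/3$, so
$$\|d\|^2\le3\rho\|\zeta\|_u^2.\tag{5.3}$$

**Lemma 5.2.** *Suppose that $u^t$ is admissible and that $u^{t+1}$ is produced by step 3. Then $u^{t+1}$ is admissible, and $\Theta(u^{t+1})\le\Theta(u)-\eta^2/(256\ell)$.*

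*Proof.* Write $\operatorname{avg}$ for the average over the two signs, and put $q=\operatorname{tr}E\le1$.

*Feasibility.* For $j\in\mathcal J$, we have $\tau|(d_z)_j|\le2\tau\sqrt{z_j}\le z_j/2$. Hence $z^\pm=z\pm\tau d_z\in\mathcal P$. Also,
$$Z^\pm:=Z\pm\tau D+\tau^2E=(Z-\bar Z)+(\mathrm{Id}\pm\tau\Xi)\bar Z(\mathrm{Id}\pm\tau\Xi)\succeq0,$$
and $u^\pm=(\mathcal AZ^\pm,z^\pm)$. Since $\tau\le1/64$, both $\|Z^\pm\|_2$ and $\|u^\pm\|$ are at most $\rho$.

The function $\lambda_2t-\eta e(t)$ is nondecreasing on $[0,\rho]$, because $\eta\chi\le\lambda_2$. Lemma 2.1(ii) therefore gives
$$\Theta(u^\pm)\le h(u^\pm)+\lambda_2\operatorname{tr}Z^\pm-\eta\operatorname{tr}e(Z^\pm)-\eta\sum_je(z_j^\pm).\tag{5.4}$$

*The smooth term.* Let $c(t)=u+td+t^2(\mathcal AE,0)$ for $|t|\le\tau$. By (5.3) and $\|\mathcal AE\|\le q$, we have $\|c'\|\le2\sqrt\rho$, $\|c''\|\le2$, and $\|c\|\le\rho$. Since $c'''=0$,
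$$(h\circ c)^{(4)}=\nabla^4h[c',c',c',c']+6\nabla^3h[c',c',c'']+3\nabla^2h[c'',c''].$$
Its absolute value is at most $16M\rho^2+48M\rho+12\ell\le24\ell$. The odd Taylor terms cancel in the average, and $\ell\tau^2=\eta/16$. Thus
$$\operatorname{avg}h(u^\pm)\le h(u)+\tau^2\Big(\tfrac12\nabla^2h(u)[d,d]+\langle\mathcal D\nabla_xh(u),E\rangle+\frac\eta{16}\Big).\tag{5.5}$$

*The entropy.* Apply (2.2) with $Y=\pm\tau\Xi/4$, and use $\langle\Xi,D\rangle=2q$. This gives
$$\operatorname{avg}\mathsf B(Z^\pm,Z)\ge\frac{\tau^2q}2-\frac{\tau^2}{32}\langle\Xi^2,2Z+\tau^2E+\theta\,\mathrm{Id}\rangle.$$
By (5.2), $\langle\Xi^2,Z\rangle\le q+\theta\|\Xi\Pi^\perp\|^2\le2q$. Each of $\tau^2\langle\Xi^2,E\rangle$ and $\theta\|\Xi\|^2$ is also at most $2q$. Hence $\operatorname{avg}\mathsf B(Z^\pm,Z)\ge\tau^2q/4$.

For $j\in\mathcal J$, we have $e''\ge2/(5z_j)$ between $z_j^-$ and $z_j^+$. So $\operatorname{avg}e(z_j^\pm)\ge e(z_j)+\tau^2(d_z)_j^2/(5z_j)$. As $\|\zeta\|_u=1$, these estimates add up to
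$$\operatorname{avg}\Big(\operatorname{tr}e(Z^\pm)+\sum_je(z_j^\pm)\Big)\ge p(u)+\tau^2\langle e'(Z),E\rangle+\frac{\tau^2}4.\tag{5.6}$$

*Combination.* Substituting $\nabla_xh(u)=r_x+\eta\mathcal Ae'(Z)-G$ and using (2.1), we obtain
$$\mathcal D\nabla_xh(u)+\lambda_2\mathrm{Id}-\eta e'(Z)=\Lambda+\mathcal Dr_x-\eta\,\Omega e'(Z)\Omega\preceq\Lambda+\frac\eta{16}\mathrm{Id}.$$
Here we used $e'(Z)\succeq0$ and $\|\mathcal Dr_x\|_2\le\|r_x\|\le\eta/16$. Now (5.4)–(5.6) yield
$$\operatorname{avg}\Theta(u^\pm)-\Theta(u)\le\tau^2\Big(Q(\zeta)+\frac\eta{16}+\frac\eta{16}-\frac\eta4\Big)\le-\frac{\eta\tau^2}{16}=-\frac{\eta^2}{256\ell}.$$
The better trial point achieves this decrease, and it is therefore admissible. ∎

**5.3. Quadratic growth at the rounded point.**

**Lemma 5.3.** *Let $u$ be admissible, and suppose that $\|r\|\le\eta/16$. Then $\|\bar u-u\|\le\kappa\theta$, $(\bar G,\bar\xi_z)\in\partial R(\bar u)$, and $\|v\|\le\epsilon$. Moreover,*
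$$\bar\Lambda:=\lambda_2\mathrm{Id}-\mathcal D\bar G\succeq\Big(1-\frac\gamma{\lambda_2}\Big)\Lambda+\gamma\Pi^\perp,\qquad-\langle\bar\xi_z,z'-\bar z\rangle\ge\gamma\sum_{j\notin\mathcal J}z'_j\quad(z'\in\mathcal P).\tag{5.7}$$

*Proof.* By Lemma 2.1(i), $Z(\bar x)=\bar Z$ and $\|x-\bar x\|=\|Z-\bar Z\|\le\sqrt m\,\theta$. Also $\|s-\bar s\|\le\sqrt m\,\theta$ and $\|y-\bar y\|\le2n\theta$. This proves the distance bound.

By (2.1),
$$\bar\Lambda=(1-\gamma/\lambda_2)\Lambda+\gamma\Pi^\perp+\gamma\,\Omega\Pi\Omega.$$
All three terms are positive semidefinite and annihilate $\bar Z$. This gives the first part of (5.7) and $\bar G\in\partial\psi(\bar x)$.

The points $z\pm t(\bar z-z)$ lie in $\mathcal P$ for small $t>0$, so the normal vector $\xi_z$ is orthogonal to $\bar z-z$. The second part of (5.7) follows. It shows that $\bar\xi_z$ is normal to $\mathcal P$ at $\bar z$.

Finally, $\|\mathcal A\Pi\|=\|\Pi\|\le\sqrt m$, and hence $\|(\bar G,\bar\xi_z)-\xi\|\le\gamma\sqrt{5m+n}\le2\gamma\kappa$. Write
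$$v=\big(\nabla h(\bar u)-\nabla h(u)\big)+r+\eta\nabla p(u)+\big((\bar G,\bar\xi_z)-\xi\big).$$
By (5.1), $\|v\|\le\eta\kappa+\eta/16+\eta\kappa(\chi-2)+\eta\kappa/64\le\eta\kappa\chi=\epsilon$. ∎

Define the growth constant and the radius
$$c_0=\frac\eta{768\rho},\qquad r_0=\frac{\eta\theta}{1024\lambda_2}.\tag{5.8}$$
Since $\eta\le\lambda_2/(2\kappa)$, we have $r_0\le\theta/(2048\kappa)$.

**Lemma 5.4.** *Under the hypotheses of Lemma 5.3, suppose that $Q(\zeta)\ge\frac\eta{32}\|\zeta\|_u^2$ for all $\zeta\in\mathcal T$. Then*
$$F_\mu(u')-\langle v,u'\rangle\ge F_\mu(\bar u)-\langle v,\bar u\rangle+c_0\|u'-\bar u\|^2\qquad\text{whenever }\|u'-\bar u\|\le r_0.\tag{5.9}$$

*Proof.* We may assume that $u'=(x',z')$ with $z'\in\mathcal P$. Put $a=u'-\bar u$, $\delta=\|a\|$, and $Z'=Z(x')$. By Lemma 2.1(iii),
$$\begin{aligned}\Gamma&:=F_\mu(u')-F_\mu(\bar u)-\langle v,a\rangle\\&=\big[h(u')-h(\bar u)-\langle\nabla h(\bar u),a\rangle\big]+\langle\bar\Lambda,Z'\rangle-\langle\bar\xi_z,z'-\bar z\rangle.\end{aligned}\tag{5.10}$$

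*Tangential and normal parts.* Let $N=\Pi^\perp Z'\Pi^\perp\succeq0$ and $D=Z'-\bar Z-N$. Since $\Pi^\perp D\Pi^\perp=0$, there is $\Xi\in\mathbb H$ with $\Pi^\perp\Xi\Pi^\perp=0$ and $\Xi\bar Z+\bar Z\Xi=D$. Indeed, in a blockwise eigenbasis of $\bar Z$ with eigenvalues $\sigma_i$, take $\Xi_{ij}=D_{ij}/(\sigma_i+\sigma_j)$ when the denominator is positive, and zero otherwise.

Let $k_z$ agree with $z'$ outside $\mathcal J$. On $\mathcal J$, let it vanish except at one entry of each simplex block, chosen to make the block sum zero. Put $d_z=z'-\bar z-k_z$. Then $\zeta=(\Xi,d_z)\in\mathcal T$ and $a=d+k$, where $k=(\mathcal AN,k_z)$.

Set $\omega=\operatorname{tr}N+\sum_{j\notin\mathcal J}z_j'$. Lemma 2.1 and (2.1) give
$$\|k\|\le2\omega,\qquad\|k\|\le2\delta+(1+\sqrt n)\delta\le2\kappa\delta.\tag{5.11}$$

*The nonsmooth terms.* Relative to the ranges of $\Pi$ and $\Pi^\perp$, write
$$\bar Z=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad Z'=\begin{pmatrix}\Sigma'&B\\B^H&N\end{pmatrix}.$$
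Then $\Pi^\perp E\Pi^\perp=B^H\Sigma^{-1}B$. We have $\Sigma\succeq\theta\,\mathrm{Id}$ and $\|Z'-\bar Z\|\le\sqrt2\delta$, so $\Sigma'\preceq(1+\alpha)\Sigma$ with $\alpha=\sqrt2\delta/\theta$. Replace $\Sigma'$ by $(1+\alpha)\Sigma$ in $Z'\succeq0$ and take the Schur complement. This gives
$$B^H\Sigma^{-1}B\preceq(1+\alpha)N.$$
Now $\Lambda=\Pi^\perp\Lambda\Pi^\perp$ and $0\preceq\Lambda\preceq2\lambda_2\mathrm{Id}$, while $2\lambda_2\alpha\le\gamma/2$ by (5.8). Hence $\langle\Lambda,E\rangle\le\langle\Lambda,N\rangle+\frac\gamma2\operatorname{tr}N$. With (5.7), we obtain
$$\langle\bar\Lambda,Z'\rangle-\langle\bar\xi_z,z'-\bar z\rangle\ge\Big(1-\frac\gamma{\lambda_2}\Big)\langle\Lambda,N\rangle+\gamma\omega\ge\langle\Lambda,E\rangle-2\gamma\|\zeta\|_u^2+\frac\gamma2\omega.\tag{5.12}$$

*The smooth term.* The segment from $\bar u$ to $u'$ stays within $2\kappa\theta$ of $u$. So the bracket in (5.10) is at least $\frac12\nabla^2h(u)[a,a]-M\kappa\theta\delta^2$. By (5.11), $\|a+d\|\le3\kappa\delta$, and therefore
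$$\tfrac12\nabla^2h(u)[a,a]-\tfrac12\nabla^2h(u)[d,d]=\tfrac12\nabla^2h(u)[k,a+d]\ge-3\ell\kappa\delta\omega\ge-\frac\gamma4\omega.\tag{5.13}$$

*Combination.* From (5.10)–(5.13), the hypothesis on $Q$, and (5.3),
$$\Gamma\ge Q(\zeta)-2\gamma\|\zeta\|_u^2+\frac\gamma4\omega-M\kappa\theta\delta^2\ge\frac{\eta\|d\|^2}{192\rho}+\frac{\eta\|k\|}{1024}-M\kappa\theta\delta^2.$$
Since $\|k\|\le1/2$ and $\rho\ge3$, the middle term is at least $\eta\|k\|^2/(192\rho)$. Moreover, $\|d\|^2+\|k\|^2\ge\delta^2/2$, and $M\kappa\theta\le\eta/(768\rho)$ by (4.4). Thus $\Gamma\ge c_0\delta^2$. ∎

**5.4. Convergence analysis.** We first treat the smoothed problem.

**Theorem 5.5.** *Suppose that Assumption 3.1 holds, $0<\mu\le1$, and $0<\epsilon\le\epsilon_0$. Algorithm 4.1 stops after at most*
$$T=1+4608\,\Delta\,\ell\,\kappa^2\chi^2\,\epsilon^{-2}\tag{5.14}$$
*iterations. Its output satisfies $\|v\|\le\epsilon$, and $\bar u$ is a strict local minimizer of $F_\mu-\langle v,\cdot\rangle$ with the quadratic growth (5.9). For fixed $\mu$, we have $T=\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$.*

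*Proof.* By Lemmas 5.1 and 5.2, all iterates are admissible. Step 2 decreases $\Theta$ by at least $\frac\ell2(\theta/48)^2=\eta^2/(4608\ell)$, and step 3 decreases it by at least $\eta^2/(256\ell)$. Admissible points satisfy $-1\le\Theta\le\Delta-1$, which gives (5.14). At termination, $\|r\|\le\eta/16$ and $Q\ge\frac\eta{16}\|\cdot\|_u^2$ on $\mathcal T$. Lemmas 5.3 and 5.4 now apply. ∎

For the original problem, the tilt and the shift may have separate tolerances.

**Theorem 5.6.** *Suppose that Assumption 3.1 holds, $0<\epsilon\le\epsilon_0$, and $0<\varsigma\le1$. Run Algorithm 4.1 with $\mu=\varsigma/C$, where $C=1+M+\lambda_2\sqrt m$. After*
$$\mathcal O\Big(\Delta\,\kappa^2\Big(\frac C\varsigma+M\kappa\rho^2\Big)\frac{\chi^2}{\epsilon^2}\Big)$$
*iterations, with an absolute implied constant, it returns $(\bar u,v,w)$ with $\|v\|\le\epsilon$ and $\|w\|\le\varsigma$. The point $\bar u$ is a KKT point of (3.2) with multiplier $w/\mu$. Every $u'$ with $x'-s'=w$ and $\|u'-\bar u\|\le r_0$ satisfies*
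$$F(u')-\langle v,u'\rangle\ge F(\bar u)-\langle v,\bar u\rangle+c_0\|u'-\bar u\|^2.\tag{5.15}$$
*In particular, with both tolerances set to $\epsilon/\sqrt2$, the algorithm finds an $\epsilon$-local minimizer, which is also $\epsilon$-stationary, in $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ iterations.*

*Proof.* The iteration bound is (5.14) with $\ell=2C/\varsigma+256M\kappa\rho^2$. The inclusion $v\in\nabla h(\bar u)+\partial R(\bar u)$ from Lemma 5.3 is the KKT condition of (3.2) with multiplier $w/\mu$. Its $x$-component reads
$$v_x=\nabla_xL(\bar x,\bar y)+w/\mu+\bar G.$$
Hence $\|w\|\le\mu(\epsilon+M+\lambda_2\sqrt m)\le\varsigma$. On the set $\{x'-s'=w\}$, the difference $F_\mu-F$ equals the constant $\|w\|^2/(2\mu)$. So (5.15) follows from (5.9). ∎

The loss (3.1) is convex in $x$, which makes the conclusion global in the image.

**Corollary 5.7.** *In Theorem 5.6, suppose that $L(\cdot,y)$ is convex for every $y\in\mathcal B$. Put $r_1=c_0r_0^2/(8(M+1))$. Then $\bar u$ is the unique global minimizer of (3.2) under the sole additional restriction $\|y-\bar y\|\le r_1$.*

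*Proof.* Let $\tilde F=F-\langle v,\cdot\rangle$, and let $u'\ne\bar u$ be feasible with $\|y'-\bar y\|\le r_1$. Note that $r_1\le r_0/2$. If $(x',s')$ is within $r_0/2$ of $(\bar x,\bar s)$, apply (5.15).

Otherwise, let $u''$ be the point at distance $r_0/2$ from $(\bar x,\bar s,y')$ on the segment towards $u'$. Then
$$\tilde F(u'')\ge\tilde F(\bar u)+c_0r_0^2/4>\tilde F(\bar u)+(M+1)r_1\ge\tilde F(\bar x,\bar s,y').$$
Convexity along this segment gives $\tilde F(u')\ge\tilde F(u'')>\tilde F(\bar u)$. ∎

*Remark* 5.8. The Hessian need not be formed. For a symmetric matrix of order $N$ and norm at most $b$, the randomized Lanczos method [15] returns a unit vector whose Rayleigh quotient is within $a$ of the least eigenvalue. It succeeds with probability at least $1-\delta$ and uses $\mathcal O(\sqrt{b/a}\log(N/\delta))$ matrix-vector products.

By (5.3), $Q$ has norm at most $b=3\rho\ell/2+2\lambda_2$ relative to $\|\cdot\|_u$. Take $a=\eta/32$. If the returned value is below $\eta/16$, Lemma 5.2 applies. Otherwise the hypothesis of Lemma 5.4 holds, unless the Lanczos run has failed. A union bound over the iterations shows that an $\epsilon$-local minimizer is found with high probability using $\epsilon^{-4}$ Hessian-vector products, up to logarithmic factors and the constants above.

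*Remark* 5.9. The general setting of [11, Section 5] assumes only Lipschitz gradients. With that information alone, no deterministic method using finitely many values and gradients can guarantee an $\epsilon$-local minimizer for $\epsilon<1$.

To see this, let the loss be $y^2/2$ on $[-1,1]$, and let $\bar y$ be the output. An endpoint is not even $\epsilon$-stationary. If $\bar y$ is interior, subtract $(y-\bar y)^2\phi((y-\bar y)/t)$, where $\phi$ is a fixed smooth bump equal to one near zero. For small $t$, no oracle answer changes, and the second derivative is bounded independently of $t$. But it equals $-1$ at $\bar y$, so no tilt makes $\bar y$ a local minimizer.

## 6. An illustrative example.

The two solution concepts already differ on a one-pixel instance of the fusion model. Take $I=J=1$, $K=2$, one multispectral band, $\Phi=\mathrm{Id}$, $\lambda_1=\lambda_2=1$, $\mathcal H=(2,2)$, and $\mathcal M=4$. The problem is
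$$\min_{x\ge0,\ b\ge0,\ b_1+b_2=1}\ \tfrac12\|x-(2,2)\|^2+\tfrac12(4-\langle b,x\rangle)^2+\|x\|_1.$$
The point $x=(2,2)$, $b=(\frac12,\frac12)$ is exactly stationary.

**Proposition 6.1.** *Start the recursion [11, (5.6)] at a point that is invariant under exchanging the two bands. Then $b^t=(\frac12,\frac12)$ for all $t$. In contrast, for $\epsilon\le0.1$, every $\epsilon$-local minimizer has $b\in\{(1,0),(0,1)\}$.*

*Proof.* Each subproblem of the recursion has a unique solution and respects the exchange of bands. This gives the first claim.

Suppose that an $\epsilon$-local minimizer has $b_1,b_2>0$. Eliminate $s=x-w$, and put $v'=v_x+v_s$, so that $\|v'\|<0.15$. For this fixed $b$, the problem in $x$ is strictly convex, with minimizer
$$x=(1,1)+v'+\varrho b,\qquad\varrho=4-\langle b,x\rangle=\frac{3-\langle b,v'\rangle}{1+\|b\|^2}>1.4.$$
Indeed, this point has entries above $0.85$, so it is strictly feasible, and the gradient in $x$ vanishes there.

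Stationarity in $b$ gives $\varrho|x_1-x_2|\le0.15$. Now move both $x$ and $b$ by $t(1,-1)$. The second derivative of the objective at $t=0$ is
$$2+(b_1-b_2+x_1-x_2)^2-4\varrho<2+1.15^2-5.6<0.$$
This contradicts local minimality. ∎

## 7. Conclusion.

For every instance of the blind fusion model, the perturbations allowed by $\epsilon$-stationarity suffice to produce an exact strict local minimizer. It can be computed in $\mathcal O(\epsilon^{-3}\log^2(1/\epsilon))$ iterations, and in $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ iterations for the smoothed model. The matrix entropy supplies enough curvature at all scales of the singular values while adding only a small tilt. We do not know whether the exponent three is optimal for this stronger guarantee.
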